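\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\def\mR{{\mathbb R}}
\def\mZ{{\mathbb Z}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\1{{\bf 1}}
\def\OP{O_{\mP}}
\def\sv{{\rm sv}}
\newcommand{\step}[2]{\vspace{.1in}\noindent\underline{#1) \textbf{\emph{#2:}}}}
\newcommand{\topic}[1]{\vspace{.05in}\noindent$\star$ \underline{\emph{#1}:}}

\begin{document}

\title{Deep ReLU networks -- when can injectivity be certified?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

A deep ReLU neural network (NN) with Gaussian weights can be injective although its later layers expand very little or not at all. We ask whether an efficient algorithm that sees all the weights can confirm this. For every fixed depth $l$, input dimension $n$, and sufficiently large polynomial widths $n^{a_1},\dots,n^{a_l}$, we give a complete answer: injectivity can be certified in polynomial time \emph{if and only if} $a_1\leq\dots\leq a_l$. The algorithm is unconditional, and the converse rests on the worst-case quantum hardness of standard lattice problems. We then show that depth alone creates a second barrier. A network of constant width $n^a$, $a>1$, and depth $l=n^{\epsilon}$, with $\epsilon$ small, has lower Lipschitz constant $l^{-O(1)}$. Under the same assumption, no efficient algorithm certifies \emph{any} inverse-polynomial lower bound on it, however large $a$ is. Both barriers come from weights that are computationally indistinguishable from Gaussian ones and contain a secret collision. The collision is exact in the first case and accurate to any prescribed polynomial precision in the second.

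\vspace*{0.25in} \noindent {\bf Index Terms: Injectivity; Deep ReLU networks; Certification; Learning with errors}.

\section{Introduction}
\label{sec:intro}

A network that serves as a prior in an inverse problem has to keep different inputs apart. The simplest way to guarantee this is to make every layer injective on its whole input space. With Gaussian weights this costs an expansion of about $6.7$ per layer \cite{MBBDN23,Stojnic1,Xie26}, so the width grows exponentially with the depth. Stojnic \cite{Stojnic2} studied the injectivity of the network as a whole. His bounds on the expansion of the first four layers are $6.70$, $1.23$, $1.15$, and $1.07$ (for a weak notion of injectivity), a trend that he named \emph{expansion saturation}.

The saving has a simple source. A later layer only has to be injective on the $n$-dimensional set produced by the earlier ones, and a random matrix is unlikely to be badly aligned with that set. This argument concerns the way the weights were drawn. A user who is handed a particular network needs a guarantee about that network. In this paper we study how much of the saving survives when the guarantee has to be checked by an efficient algorithm.

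It turns out that the level of no expansion, which the bounds of \cite{Stojnic2} approach, is a computational boundary. At fixed depth it can be reached with a certificate, and it cannot be crossed by any polynomial factor. At large depth, a network that stays at this level loses every polynomial stability certificate.

\section{Mathematical preliminaries, related work, and contributions}
\label{sec:prelim}

Let $n=m_0,m_1,\dots,m_l$ be the widths, let $A^{(i)}\in\mR^{m_i\times m_{i-1}}$ be the weights, and let $\sigma(t)=\max(t,0)$ act componentwise. The network is the map $f_l$, where
\begin{equation}
f_0(x)=x,\qquad f_i(x)=\sqrt{2/m_i}\;\sigma\big(A^{(i)}f_{i-1}(x)\big),\qquad 1\leq i\leq l. \label{eq:net}
\end{equation}
It is \emph{Gaussian} if all weights are iid standard normals. As in \cite{Stojnic2}, $\alpha_i=m_i/n$ and $\zeta_i=m_i/m_{i-1}$ are the absolute and relative expansions. The stability of inversion is measured by the lower Lipschitz constant
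\[
\lambda(f_l)=\inf_{x\neq y}\frac{\|f_l(x)-f_l(y)\|}{\|x-y\|}.
\]
Throughout, $n\rightarrow\infty$ and the network has polynomial size: for a fixed $B\geq1$,
\begin{equation}
l\leq n^B\qquad\mbox{and}\qquad n\leq m_i\leq n^B\quad\mbox{for all } i. \label{eq:size}
\end{equation}
Unmarked norms are Euclidean or operator norms, and $\sv_k$ is the $k$-th largest singular value (zero beyond the rank). We write w.h.p.\ for ``with probability $1-o(1)$'', and $X=\OP(t)$ when $X/t$ is bounded in probability.

An algorithm is \emph{efficient} if it runs in polynomial time. It may read polynomially many digits of each real input. A \emph{certifier} for a property is an efficient algorithm that receives the weights and never accepts a network lacking the property. The property is \emph{certifiable} for a sequence of architectures if some certifier accepts the Gaussian network w.h.p.

Our negative results use the hardness of continuous learning with errors (CLWE).

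\begin{assumption}
\label{ass:clwe}
Let $d^{-O(1)}\leq\beta\leq1/3$, and let $s$ be a uniformly random unit vector in $\mR^d$. No (possibly non-uniform) algorithm running in time polynomial in $d$ distinguishes, with non-negligible advantage, independent samples
\[
\big(w,\ d\,\langle w,s\rangle+\beta e \bmod 1\big),\qquad w\sim{\mathcal N}(0,I_d),\quad e\sim{\mathcal N}(0,1),
\]
from samples whose second component is uniform on $\mR/\mZ$ and independent of $w$.
\end{assumption}

Bruna, Regev, Song, and Tang \cite{BRST21} gave a polynomial-time quantum reduction to this problem from approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. Their theorem covers every frequency of at least $2\sqrt d$ and every noise level below $1$ with a polynomially bounded ratio. In their normalization our two parameters are $\sqrt{2\pi}d$ and $\sqrt{2\pi}\beta$. Assumption \ref{ass:clwe} therefore holds unless these lattice problems have polynomial-size quantum circuits. See \cite{GVV22} for a reduction from the ordinary LWE problem.

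We call a distribution of weights \emph{pseudo-Gaussian} if no efficient algorithm distinguishes it from the Gaussian one with non-negligible advantage. The link to certification is the following immediate observation.
\begin{equation}
\parbox{5.4in}{If a pseudo-Gaussian network lacks a property w.h.p., then every certifier for that property accepts the Gaussian network with probability $o(1)$.}\label{eq:quiet}
\end{equation}
As is customary, we describe samplers and reductions with real numbers. They are run with polynomially many digits, and our estimates tolerate the resulting exponentially small errors.

\subsection{Related prior work}
\label{sec:relwork}

\topic{Injectivity of random networks} The single layer was studied in \cite{Puth22,Pal21,MBBDN23,Stojnic1}, and its sharp threshold was established by Xie \cite{Xie26}. Deep networks without layerwise expansion were treated by Paleka \cite{Pal21}, by Stojnic \cite{Stojnic2}, and by Cocola \cite{Cocola22}, who works in the setting of compressed sensing with generative priors \cite{Bora17,HV18}. Matzberger and Prochno \cite{MP26} showed that the lower Lipschitz constant is of order $1/l$ at infinite width, and they obtained recovery bounds at finite width. These works show that a property holds with high probability. They do not provide an efficient test for it.

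\topic{Complexity of deciding injectivity} Froese, Grillo, and Skutella \cite{FGS24} proved that deciding the injectivity of a ReLU layer is coNP-complete. Exact verification of ReLU networks stays hard when adversarial weights are randomly perturbed \cite{Solt26}. Such results concern specially built networks and leave the Gaussian ones open.

\topic{Planting and backdoors} Observation (\ref{eq:quiet}) is the quiet planting approach to certification; see \cite{WBP16,BKW20}. Goldwasser, Kim, Vaikuntanathan, and Zamir \cite{GKVZ22} used CLWE to hide backdoors in random Fourier features, and sparse PCA to do so for one ReLU layer. Bogdanov, Rosen, and Vafa \cite{BRV26} planted near-collisions of discrete inputs in networks with a compressing first layer. There the honest network has near-collisions too, and the difficulty lies in finding them. Here the honest network has none. Diakonikolas, Kane, and Ren \cite{DKR23} derived the hardness of agnostic ReLU regression from the correlation of the ReLU with a periodic signal (see also \cite{Tiegel23}). Our Lemma \ref{lem:response} is a version of that fact, and our 2-layer result is a short step from it.

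\topic{Moment matching} Comparing empirical moments with Gaussian ones is the basic tool of testable learning \cite{RV23,GKK23}. Our certifier applies such a test at each layer, on a subspace that it builds recursively from the earlier layers.

\subsection{Our contributions}
\label{sec:contrib}

Table \ref{tab:sum} summarizes the results. We allow arbitrary polynomial widths, so the obstacles we find cannot be removed by making the whole network wider.

\begin{itemize}
\item At fixed depth, one layer with $\zeta_i\leq n^{-\epsilon}$ makes injectivity uncertifiable. There are pseudo-Gaussian weights for which the network vanishes on an open cone (Theorems \ref{thm:two} and \ref{thm:contr}).
\item At fixed depth, if the $\zeta_i$ are bounded below and the widths are a large enough power of $n$, a deterministic algorithm certifies $\lambda(f_l)\geq2^{-l}$ (Theorem \ref{thm:cert}). This includes networks in which no layer after the first is injective. The two results together give the \emph{if and only if} statement of Corollary \ref{cor:iff}.
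\item At depth $n^\epsilon$, no contraction is needed. A pseudo-Gaussian network of constant width can have $\lambda(f_l)\leq n^{-K}$ for any prescribed $K$ (Theorem \ref{thm:deep} and Corollary \ref{cor:deep}). The proof uses a multiscale planting scheme. It holds first-layer neurons at the kink of the ReLU and releases them in stages, each stage cancelling the error left by the one before.
\end{itemize}

\begin{table}[h]
\caption{Sufficiently wide Gaussian networks; the negative entries use Assumption \ref{ass:clwe}}\vspace{.1in}
\centering
\def\arraystretch{1.25}
\begin{tabular}{||c|c||c||c||}\hline\hline
Depth & Expansions, $i\geq2$ & True w.h.p. & Efficient certificate\\ \hline\hline
fixed & all $\zeta_i$ bounded below & $\lambda(f_l)\geq(2l)^{-C}$ & exists for $\lambda(f_l)\geq2^{-l}$\\ \hline
fixed & some $\zeta_i\leq n^{-\epsilon}$ & $\lambda(f_l)\geq(2l)^{-C}$ & none for injectivity\\ \hline
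$n^{\epsilon}$ & all $\zeta_i=1$ & $\lambda(f_l)\geq(2l)^{-C}$ & none for $\lambda(f_l)\geq n^{-K}$, any $K$\\ \hline\hline
\end{tabular}
\label{tab:sum}
\end{table}

\section{2-layer ReLU NN}
\label{sec:two}

Two layers are enough to introduce the tools used in all later constructions. We proceed in three steps.

\step{1}{Programming the weights} Fix a unit vector $s\in\mR^d$ and a \emph{phase} $\varphi\in\mR/\mZ$. Let $Q_{s,\varphi}$ be the law of $w\sim{\mathcal N}(0,I_d)$ conditioned on $d\langle w,s\rangle+\beta e=\varphi \bmod 1$. Put $\tau^2=d^2+\beta^2$. Gaussian conditioning gives an explicit way to sample it. Draw $Y\in\varphi+\mZ$ with probabilities proportional to $e^{-Y^2/(2\tau^2)}$, and set
\begin{equation}
\bar z=\frac{d}{\tau^2}Y,\qquad z=\bar z+\frac{\beta}{\tau}g,\qquad w=zs+w^\perp, \label{eq:sample}
\end{equation}
where $g$ and $w^\perp$ are independent standard Gaussians on $\mR$ and on $s^\perp$. We call $\bar z$ the \emph{lattice part} of $z=\langle w,s\rangle$. The first lemma says that the phases may depend on all the other weights.

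\begin{lemma}
\label{lem:prog}
Let $d=n^{\Theta(1)}$ and $n^{-O(1)}\leq\beta\leq1/3$. Let $(Z,\varphi_1,\dots,\varphi_m)$ be efficiently samplable, and let $s$ be an independent uniform unit vector. Given these, draw $w_j\sim Q_{s,\varphi_j}$ independently. Under Assumption \ref{ass:clwe}, $(Z,w_1,\dots,w_m)$ is computationally indistinguishable from $(Z,g_1,\dots,g_m)$, where the $g_j$ are standard Gaussian vectors independent of each other and of $Z$.
\end{lemma}
\begin{proof}
We use the rejection sampling of \cite{BRST21} with a shifted target. Let $\vartheta$ be the density of $\beta e/\sqrt2 \bmod 1$, so that $\max\vartheta=O(1/\beta)$. Take a source of samples $(w,\omega)$ as in Assumption \ref{ass:clwe}, with noise level $\beta/\sqrt2$. Generate $Z$ and the phases. For each $j$, accept a fresh sample with probability $\vartheta(\varphi_j-\omega)/\max\vartheta$, and repeat until one is accepted. For both kinds of source the density of $\omega$ is $1+o(1)$, so the acceptance probability is $\Omega(\beta)$.

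For a CLWE source the two noises of level $\beta/\sqrt2$ convolve to one of level $\beta$, and the accepted $w$ has law $Q_{s,\varphi_j}$. For the uniform source it is standard Gaussian, whatever $\varphi_j$ is. A distinguisher would thus contradict the assumption.
\end{proof}

\step{2}{Determining the ReLU response} We use two rules for choosing a phase.
\begin{itemize}
\item \emph{Pinning:} $\varphi=0$.
\item \emph{Steering with parameter $v\in[-1,1]$:} $\varphi=\frac12$ with probability $\frac{1+v}2$, and $\varphi=\frac14$ or $\frac34$ with probability $\frac{1-v}4$ each.
\end{itemize}

\begin{lemma}
\label{lem:response}
As $d\rightarrow\infty$, the following hold uniformly in $\beta\leq1/3$ and $v$.
\begin{enumerate}
\item[(a)] Under both rules $\bar z$ is symmetric, $\mE\bar z^2=1+o(1)$, $\mE\bar z^4=O(1)$, and $\mE ww^T\preceq2I$. Every nonzero value of $\bar z$ satisfies $|\bar z|\geq1/(5d)$. With probability $1-e^{-\Omega(d^2)}$, $|\bar z|\leq d$ and $|z-\bar z|\leq\beta$.
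\item[(b)] Under pinning, $\mP(\bar z=0)\geq1/(3d)$.
\item[(c)] Under steering, $\bar z\neq0$ and $\mE\sigma(\bar z)=\mu+\rho v$, where $\mu$ and $\rho$ do not depend on $v$, and
\[
\rho=\frac{1+o(1)}{64\sqrt{2\pi}\,d^2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By Poisson summation, the normalizing constant of the law of $Y$ is $\sqrt{2\pi}\tau(1+O(e^{-2\pi^2\tau^2}))$ for every phase. This gives (b). Part (a) follows from (\ref{eq:sample}), from $d/\tau^2=(1+o(1))/d$, and from comparing sums with Gaussian integrals.

For (c), let $H(t)=te^{-t^2/(2\tau^2)}$. Then $H(0)=0$, $H'(0)=1$, $\int_0^\infty H=\tau^2$, and $\int_0^\infty|H'''|=O(1/\tau)$. For $\varphi\in[0,1)$ the Euler--Maclaurin formula gives
\[
\sum_{j\geq0}H(j+\varphi)=\tau^2-\frac12\Big(\varphi^2-\varphi+\frac16\Big)+O(1/\tau).
\]
The middle term equals $\frac1{24}$ at $\varphi=\frac12$, and $\frac1{96}$ at $\varphi=\frac14,\frac34$. Hence the values of $\mE\sigma(\bar z)$ at $v=1$ and $v=-1$ differ by $(1+o(1))/(32\sqrt{2\pi}d^2)$. The dependence on $v$ is affine.
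\end{proof}

Steering does not move the mean of a preactivation. It does move the mean of the output of a neuron that sits at the kink.

\step{3}{Planting a collision} When the next layer is much narrower, a small correlation with one vector switches it off completely.

\begin{lemma}
\label{lem:dead}
Let $A$ be a standard Gaussian $k\times m$ matrix with $k\leq n^B$, and let $b=k^{-1/2}A^T\1$. Let $h\in\mR^m$ be conditionally independent of $A$ given $b$. If $\|h\|=\OP(\sqrt m)$ and $\langle b,h\rangle\leq-\sqrt{mk}\log n$ w.h.p., then w.h.p.\ all entries of $Ah$ are negative.
\end{lemma}
\begin{proof}
Write $A=k^{-1/2}\1b^T+A'$. The matrix $A'$ is independent of $(b,h)$. Given $h$, the entries of $A'h$ are centered Gaussians of variance at most $\|h\|^2$, so their maximum is $\OP(\sqrt{m\log n})$. The first term adds at most $-\sqrt m\log n$ to every entry.
\end{proof}

\begin{theorem}
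\label{thm:two}
Let $l=2$ and $\zeta_2\leq n^{-\epsilon}$ for a fixed $\epsilon\in(0,1]$. Under Assumption \ref{ass:clwe} there are efficiently samplable pseudo-Gaussian weights for which, w.h.p., $f_2$ vanishes on a nonempty open cone.
\end{theorem}
\begin{proof}
Put $m=m_1$, $k=m_2$, $d=\lfloor n^{\epsilon/40}\rfloor$, and $\beta=d^{-6}$. Draw a Gaussian $A^{(2)}$ and let $b$ be the associated vector from Lemma \ref{lem:dead}. Draw a secret $s$ supported on the first $d$ input coordinates. Generate the first $d$ entries of row $j$ of $A^{(1)}$ by steering with $v_j=-{\rm sign}(b_j)$, and let the other entries be Gaussian. These weights are pseudo-Gaussian by Lemma \ref{lem:prog}.

The variables $b_j\sigma(\bar z_j)$ are iid, with mean $-\sqrt{2/\pi}\rho$ and bounded variance. For $h=\sigma(A^{(1)}s)$ we get $\|h\|=\OP(\sqrt m)$ and $\langle b,h\rangle=-\sqrt{2/\pi}\rho m+\OP(\sqrt m+\beta m)$. Since $\rho\asymp d^{-2}$ and $\sqrt{mk}\leq md^{-20}$, Lemma \ref{lem:dead} applies. All second-layer preactivations are negative at $s$, and therefore on an open cone around $s$.
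\end{proof}

\section{Multi-layer ReLU NN}
\label{sec:multi}

We first check that the Gaussian networks under consideration are injective. We then treat contracting and non-contracting architectures of fixed depth.

\subsection{Injectivity of the Gaussian network}

The following bound is not sharp, and its method is known \cite{HV18,Cocola22,MP26}. We include a proof so that it is available for arbitrary widths.

\begin{lemma}
\label{lem:honest}
There is an absolute constant $C$ such that, if $\min_{i\geq1}m_i/(nl^7\log^3n)\rightarrow\infty$, then the Gaussian network has $\lambda(f_l)\geq(2l)^{-C}$ w.h.p.
\end{lemma}
\begin{proof}
Fix a layer $i$, with $m=m_i$ rows $a_j$. For nonzero $u,v$, let $W=\{a:\langle a,u\rangle>0,\langle a,v\rangle>0\}$ and
\[
\hat M_{u,v}=\frac2m\sum_{j}1_W(a_j)a_ja_j^T,\qquad M_{u,v}=\mE\hat M_{u,v}.
\]
Counting cells of hyperplane arrangements shows that the range of $f_{i-1}$ lies in at most $(n^B+1)^{nl}$ subspaces of dimension at most $n$. These are independent of $A^{(i)}$. Let $V$ be the sum of two of them.

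Boolean combinations of four half-spaces of $V$ form a class of VC dimension $O(n)$. Apply the VC inequality and the standard bounds on Gaussian singular values \cite{Versh18}, with a union bound over $V$ and $i$. W.h.p., the empirical frequencies of all these sets, and all values $\|A^{(i)}w\|^2/m$ for unit $w\in V$, are within $\eta_0=O(\sqrt{nl\log n/m})$ of their means.

Now write $\langle a,w\rangle^2=\int_0^\infty1\{\langle a,w\rangle^2>t\}dt$ and truncate at $t=2B\log n$. This bounds the empirical means of $1_W\langle a,w\rangle^2$ and $1_{W^c}\langle a,w\rangle^2$ from below, with error $O(\eta_0\log n)$. Their sum is at most $1+\eta_0$, so the bounds are two-sided. Thus, for some $\eta=o(l^{-3})$,
\begin{equation}
|w^T(\hat M_{u,v}-M_{u,v})w|\leq\eta\|w\|^2\qquad\mbox{for all nonzero } u,v,w\in V. \label{eq:wdc}
\end{equation}

Let $\Phi$ be the layer map and $\theta$ the angle between $u$ and $v$. Polar coordinates give $M_{u,v}\succeq(1-2\theta/\pi)I$ and $u^TM_{u,v}v=\|u\|\|v\|\kappa(\theta)$, where $\kappa(\theta)=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi$ is the arc-cosine kernel \cite{CS09}. By (\ref{eq:wdc}),
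\begin{equation}
\|\Phi(u)-\Phi(v)\|^2\geq(1-2\theta/\pi-\eta)\|u-v\|^2,\qquad
\Big|\frac{\langle\Phi(u),\Phi(v)\rangle}{\|u\|\|v\|}-\kappa(\theta)\Big|\leq\eta. \label{eq:onestep}
\end{equation}
Since $t=\sigma(t)-\sigma(-t)$, symmetry gives $\mE\|\Phi(u)-\Phi(v)\|^2\geq\frac12\|u-v\|^2$. Use the first bound in (\ref{eq:onestep}) for $\theta\leq1$ and the second for $\theta>1$. It follows that each layer multiplies squared distances by at least $1/4$.

Finally, let $\theta_i$ be the angle between the images of two nonzero inputs after $i$ layers, and let $e_i=1-\cos\theta_i$. The second bound gives $e_i\leq e_{i-1}-ce_{i-1}^{3/2}+O(\eta)$ for an absolute $c>0$. As $\eta\leq l^{-3}$, induction yields $e_i=O((i+1)^{-2})$. Layer $i$ therefore multiplies squared distances by at least $\max(1/4,1-O(1/i))$. The product of these factors is $(2l)^{-O(1)}$. A zero input is covered by continuity.
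\end{proof}

\subsection{A contracting layer rules out certificates}

The input of a hidden layer is a nonlinear function of the secret, whereas Lemma \ref{lem:prog} needs a linear one. We therefore plant along a short step from a known point.

\begin{theorem}
\label{thm:contr}
Let $l$ and $\epsilon\in(0,1]$ be fixed, and suppose that $\zeta_{i+1}\leq n^{-\epsilon}$ for some $1\leq i<l$. Under Assumption \ref{ass:clwe} there are efficiently samplable pseudo-Gaussian weights for which, w.h.p., $f_l$ vanishes on a nonempty open cone. Every certifier for injectivity thus accepts the Gaussian network with probability $o(1)$.
\end{theorem}
\begin{proof}
Put $m=m_i$, $k=m_{i+1}$, $d=\lfloor n^{\epsilon/40}\rfloor$, and $\delta=\beta=d^{-6}$. All layers other than the $i$-th are drawn Gaussian. We use only the first $d+1$ input coordinates. Let $x_0=(1,0)$ and $x=(1,\delta s)$, where $s\in\mR^d$ is the secret.

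\step{1}{Linearizing the earlier layers} For $q<i$, let $D_q$ be the diagonal $0/1$ matrix of the neurons of layer $q$ that are active at $x_0$. Let $J_q=\sqrt{2/m_q}D_qA^{(q)}J_{q-1}$, where $J_0$ is the inclusion of $\mR^{d+1}$ in $\mR^n$.

Condition on the layers before $q$, and put $u=f_{q-1}(x_0)$ and $v=f_{q-1}(x)-u$. The depth is fixed, so $\|u\|\rightarrow1$ in probability and $\|v\|=\OP(\delta)$. By sign symmetry, $J_q^TJ_q$ has conditional mean $J_{q-1}^TJ_{q-1}$ when $u\neq0$. The variances of its entries sum to at most $6\|J_{q-1}\|_F^4/m_q$. By induction, $\|J_q^TJ_q-I\|=\OP(d/\sqrt n)$.

Next,
\[
f_q(x)-J_qx=\sqrt{2/m_q}\,\big(D_qA^{(q)}(f_{q-1}(x)-J_{q-1}x)+r\big).
\]
Here $|r_j|\leq|\langle a_j,v\rangle|$ for the $j$-th row $a_j$, and $r_j=0$ unless that row separates $u$ from $u+v$. The angle between these two vectors is at most $\pi\|v\|/\|u\|$, so polar coordinates give $\mE r_j^2\leq2\|v\|^3/\|u\|$. By induction, $\|f_q(x)-J_qx\|=\OP(\delta^{3/2})$.

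Let $U$ be the factor with orthonormal columns in a polar decomposition of $J_{i-1}$. It does not depend on $s$. Since $d/\sqrt n\leq\delta^{3/2}$,
\begin{equation}
f_{i-1}(x)=Ux+e,\qquad\|e\|=\OP(\delta^{3/2}). \label{eq:lin}
\end{equation}

\step{2}{Programming the weights} Let $b=k^{-1/2}(A^{(i+1)})^T\1$. Draw a Gaussian matrix $A'$ and a Gaussian vector $g\in\mR^m$, and let $S=\{j:|g_j|\leq\delta^{3/2}\}$. Generate row $j$ of $W\in\mR^{m\times d}$ by steering with parameter $-{\rm sign}(b_j)$ if $j\in S$, and as a standard Gaussian otherwise. Set
\[
A^{(i)}=A'(I-UU^T)+[\,g\ \ W\,]\,U^T.
\]
If $W$ is replaced by an independent Gaussian matrix, the whole network becomes exactly Gaussian. By Lemma \ref{lem:prog} the weights are pseudo-Gaussian.

\step{3}{Planting a collision} Let $h=\sigma(A^{(i)}f_{i-1}(x))=\sigma(g+\delta Ws+A^{(i)}e)$. Given $s$, $b$, and the earlier layers, each row of $A^{(i)}$ has second moment matrix at most $2I$. For the rows in $S$ this remains true given $g$ as well. Hence $\|h\|=\OP(\sqrt m)$ and, by (\ref{eq:lin}),
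\[
\sum_{j\in S}\big(h_j-\delta\sigma(\bar z_j)\big)^2=\OP(\delta^3|S|).
\]
The set $S$ and the entries of $h$ outside $S$ are independent of $b$, so those entries contribute $\OP(\sqrt m)$ to $\langle b,h\rangle$. On $S$ we use Cauchy--Schwarz and the computation from Theorem \ref{thm:two}. This gives
\[
\langle b,h\rangle=-\sqrt{2/\pi}\,\rho\delta|S|+\OP\big(\sqrt m+\delta^{3/2}|S|\big).
\]
We have $\delta^{1/2}=o(\rho)$, and $|S|\asymp md^{-9}$ w.h.p. Thus $\langle b,h\rangle\leq-cmd^{-17}$ w.h.p.\ for some $c>0$, while $\sqrt{mk}\leq md^{-20}$. By Lemma \ref{lem:dead}, layer $i+1$ is switched off on an open cone around $x$. The last claim follows from (\ref{eq:quiet}).
\end{proof}

\subsection{Certificates in the absence of contraction}

A square ReLU layer is never injective, so a certifier has to use some description of the range of the earlier layers. We describe it by a subspace of polynomial dimension that nearly contains all its secants.

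Call a set $X\ni0$ \emph{$\eta$-flat} along a subspace $V$ if ${\rm dist}(u-v,V)\leq\eta\|u-v\|$ for all $u,v\in X$. The next lemma is deterministic. In it, $\tilde A$ plays the role of $A$ rounded to finite precision.

\begin{lemma}
\label{lem:flat}
For all $\eta>0$ and $M\geq1$ there is an integer $D\geq1$ for which the following holds in all dimensions. Let $A,\tilde A\in\mR^{m\times N}$, and let $\tilde a_j$ be the rows of $\tilde A$. Let $X\subseteq\mR^N$ be $(1/D)$-flat along a subspace $V$ with orthogonal projector $\Pi$. Suppose that
\begin{enumerate}
\item[(i)] $\|\tilde A\|\leq M\sqrt m$ and $\|A-\tilde A\|\leq\sqrt m/D$;
\item[(ii)] $\big\|\frac1m\sum_j(\Pi\tilde a_j)^{\otimes r}-\mE(\Pi g)^{\otimes r}\big\|_F\leq1/D$ for $1\leq r\leq D$, where $g\sim{\mathcal N}(0,I_N)$.
\end{enumerate}
Then $\Phi(u)=\sqrt{2/m}\,\sigma(Au)$ satisfies $\|\Phi(u)-\Phi(v)\|\geq\frac12\|u-v\|$ on $X$, and $\Phi(X)$ is $\eta$-flat along
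\[
V^+=\big\{\big(P(\Pi\tilde a_j)\big)_{j\leq m}:\ P\mbox{ is a polynomial on $V$ of degree at most } D\big\}.
\]
\end{lemma}
\begin{proof}
Suppose that for every $D$ there is an instance in which one of the conclusions fails at a pair $u\neq v$. Order the pair so that $\|u\|\geq\|v\|$. Put $\hat u=u/\|u\|$, $w=(v-u)/\|v-u\|$, and $t_D=\|v-u\|/\|u\|\in(0,2]$. Define
\[
\psi_t(p,q)=\frac{\sigma(p+tq)-\sigma(p)}t\quad(t>0),\qquad\psi_0(p,q)=q\,1\{p>0\}.
\]
Then $|\psi_t(p,q)|\leq|q|$, and $\psi$ is jointly continuous in $(t,p,q)$ wherever $p\neq0$. Moreover,
\begin{equation}
\Phi(v)-\Phi(u)=\sqrt{2/m}\,\|v-u\|\,\psi_{t_D}(A\hat u,Aw). \label{eq:secant}
\end{equation}

For a uniformly random index $j$, let $(p_D,q_D,p'_D,q'_D)$ be the $j$-th entries of $(A\hat u,Aw,\tilde A\Pi\hat u,\tilde A\Pi w)$. Pass to a subsequence along which $t_D\rightarrow t$ and $\langle\hat u,w\rangle\rightarrow c$. Because $0\in X$, both $\hat u$ and $w$ lie within $1/D$ of $V$.

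By (ii), all mixed moments of $(p'_D,q'_D)$ converge to those of a centered Gaussian pair $(p,q)$ with unit variances and covariance $c$. By (i), $p_D-p'_D$ and $q_D-q'_D$ have $L^2$ norm at most $(M+1)/D$. Hence the quadruple converges in law to $(p,q,p,q)$. The variables $q_D^2$ are uniformly integrable, and so are $P(p'_D,q'_D)^2$ for each fixed polynomial $P$. Since $p\neq0$ almost surely,
\[
\mE\big(\psi_{t_D}(p_D,q_D)-P(p'_D,q'_D)\big)^2\longrightarrow\mE\big(\psi_t(p,q)-P(p,q)\big)^2.
\]

First take $P=0$. The identity $\psi_t(p,q)-\psi_t(-p,-q)=q$ shows that the limit is at least $1/4$. By (\ref{eq:secant}), $\|\Phi(v)-\Phi(u)\|\geq\frac12\|v-u\|$ for large $D$.

Polynomials are dense in Gaussian $L^2$, so we can also choose $P$ with limit below $\eta^2/8$. For large $D$, (\ref{eq:secant}) then places $\Phi(v)-\Phi(u)$ within $\frac\eta2\|v-u\|\leq\eta\|\Phi(v)-\Phi(u)\|$ of $V^+$. Both conclusions hold at the pair, which is a contradiction.
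\end{proof}

\begin{theorem}
\label{thm:cert}
For all fixed $l$ and $R\geq1$ there are an exponent $a_0(l,R)\geq2$ and a deterministic certifier for the property $\lambda(f_l)\geq2^{-l}$. It accepts the Gaussian network w.h.p.\ whenever $m_i\geq n^{a_0(l,R)}$ and $\zeta_i\geq1/R$ for all $1\leq i\leq l$.
\end{theorem}
\begin{proof}
Let $M=\lceil3+\sqrt R\rceil$ and $D_{l+1}=1$. Going backwards, let $D_i$ be the integer given by Lemma \ref{lem:flat} for $\eta=1/D_{i+1}$.

The algorithm rounds the weights to $n$ binary places and starts from $V_0=\mR^n$. At layer $i$ it checks (i) and (ii) with $V=V_{i-1}$ and $D=D_i$, bounding $\|A-\tilde A\|$ by $2^{-n}\sqrt{m_im_{i-1}}$. It then sets $V_i=V_{i-1}^+$. It accepts if all checks pass. Since $l$ and the $D_i$ are constants, this is exact rational linear algebra of polynomial size.

The set $\mR^n$ is $0$-flat along $V_0$. If the algorithm accepts, induction with Lemma \ref{lem:flat} shows that $f_i(\mR^n)$ is $(1/D_{i+1})$-flat along $V_i$ and that $\lambda(f_i)\geq2^{-i}$. The algorithm is therefore a certifier.

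Now let the network be Gaussian. Condition (i) holds w.h.p.\ because $m_{i-1}\leq Rm_i$. We have $\dim V_i\leq(\dim V_{i-1}+1)^{D_i}$, so all dimensions are at most $n^{a}$ for some $a=a(l,R)$. The subspace $V_{i-1}$ is independent of $A^{(i)}$. Before rounding, the expected square of the left side of (ii) is thus at most $\mE\|\Pi g\|^{2r}/m_i=O(n^{aD_i}/m_i)$. Rounding changes that left side by an exponentially small amount w.h.p. Any $a_0>\max(2,a\max_iD_i)$ works.
\end{proof}

Lemma \ref{lem:honest} and Theorems \ref{thm:contr} and \ref{thm:cert} combine into the following characterization.

\begin{corollary}
\label{cor:iff}
Fix $l$ and exponents $a_1,\dots,a_l\geq a_0(l,1)$, and let $m_i=\lceil n^{a_i}\rceil$. The Gaussian network is injective w.h.p. Under Assumption \ref{ass:clwe}, its injectivity is certifiable if and only if $a_1\leq a_2\leq\dots\leq a_l$.
\end{corollary}

\section{Multiscale planting}
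\label{sec:deep}

We now let the depth grow. A long stack of square layers acts locally like a contracting layer, because its Jacobian is negligible outside a subspace of small dimension. The role of $1/\zeta_2$ is taken by
\[
m_1\Lambda=\sum_{i=2}^l\frac{\alpha_1}{\alpha_i},\qquad\mbox{where}\qquad\Lambda=\sum_{i=2}^l\frac1{m_i}.
\]
At constant width this quantity equals $l-1$.

\begin{theorem}
\label{thm:deep}
Suppose that $\Lambda\rightarrow0$ and $m_1\Lambda\geq n^\epsilon$ for a fixed $\epsilon\in(0,1]$. Under Assumption \ref{ass:clwe}, for every fixed $K>0$ one can efficiently sample pseudo-Gaussian weights together with secret inputs $x,y$ such that, w.h.p., both inputs have norm $1+o(1)$ and
\[
\|x-y\|\geq n^{-7B},\qquad\|f_l(x)-f_l(y)\|\leq n^{-K}.
\]
\end{theorem}

The separation of the inputs does not depend on $K$. Together with Lemma \ref{lem:honest} and (\ref{eq:quiet}), the theorem gives the following.

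\begin{corollary}
\label{cor:deep}
Fix $a>1$ and $0<\epsilon<(a-1)/7$. Let $m_1=\dots=m_l=\lceil n^a\rceil$ and $l=\lceil n^\epsilon\rceil+1$. The Gaussian network has $\lambda(f_l)\geq(2l)^{-C}$ w.h.p. Under Assumption \ref{ass:clwe}, for every fixed $K$, every certifier for $\lambda(f_l)\geq n^{-K}$ accepts it with probability $o(1)$.
\end{corollary}

\subsection{Two random matrix estimates}

The first estimate describes the later layers near one point. It uses the classical exterior power approach to Gaussian products \cite{Newman86} and the sign symmetry employed for ReLU Jacobians in \cite{HN20}.

\begin{lemma}
\label{lem:jac}
Take the architecture of Theorem \ref{thm:deep}, and put $m=m_1$ and $k=\lceil mn^{-\epsilon/2}\rceil+1$. Let $F$ be the composition of the Gaussian layers $2,\dots,l$, and let $u\in\mR^m$ be a fixed unit vector. W.h.p., $F$ agrees with a linear map $J$ on the ball of radius $n^{-6B}$ around $u$, and
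\[
\|J\|\leq n^B,\qquad\sv_k(J)\leq\exp(-n^{\epsilon/3}).
\]
\end{lemma}
\begin{proof}
Let $D_i$ be the activation pattern of layer $i$ at $u$. Put $J_1=I$, $J_i=\sqrt{2/m_i}D_iA^{(i)}J_{i-1}$, and $J=J_l$.

Condition on the layers before $i$, and let $M$ consist of $r$ columns of $J_{i-1}$. Changing the sign of a row of $A^{(i)}$ preserves the squared $r\times r$ minors of $A^{(i)}M$, and at most one of the two signs makes the neuron active. Each squared minor has mean $r!\det(M^TM)$. The Cauchy--Binet formula gives
\[
\mE\det\Big(\frac2{m_i}M^T(A^{(i)})^TD_iA^{(i)}M\Big)\leq\Big(\frac2{m_i}\Big)^r\binom{m_i}r2^{-r}r!\det(M^TM)\leq e^{-\binom r2/m_i}\det(M^TM).
\]
Iterating and summing over the choices of columns, we obtain for $r=1$ and $r=k$
\[
\mE\|J_i\|_F^2\leq m,\qquad\mE\,\sv_k(J)^{2k}\leq m^ke^{-\binom k2\Lambda}.
\]
Since $(k-1)\Lambda\geq n^{\epsilon/2}$, Markov's inequality proves both bounds on $J$.

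It remains to show that the patterns are constant on the ball. The sequence $\|J_iu\|^2$ is a martingale with mean $1$ and second moment $\prod_{q=2}^i(1+5/m_q)\leq e^{5\Lambda}\rightarrow1$. By Doob's inequality, w.h.p.\ $\|J_iu\|\geq1/2$ for all $i$.

There are at most $N=n^{2B}$ neurons. For every row $a$ of every $A^{(i+1)}$, the Gaussian density bound and Markov's inequality give, simultaneously and w.h.p.,
\[
|\langle a,J_iu\rangle|\geq\frac1{nN},\qquad\|J_i^Ta\|\leq\sqrt{nNm}.
\]
The ratio of these two bounds is at least $n^{-5B}$. By induction over the layers, no preactivation changes sign within distance $n^{-6B}$ of $u$.
\end{proof}

The second estimate tells us which corrections bounded steering parameters can produce.

\begin{lemma}
\label{lem:zono}
Let $G$ be a standard Gaussian $k\times N$ matrix with $N\geq100k$. With probability $1-e^{-\Omega(N)}$, $\|G^Ta\|_1\geq N/2$ for all unit vectors $a$. On this event $G[-1,1]^N$ contains the centered ball of radius $N/2$.
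\end{lemma}
\begin{proof}
Gordon's min-max inequality \cite{Gordon88} gives
\[
\mE\min_{\|a\|=1}\max_{v\in\{\pm1\}^N}a^TGv\geq\sqrt{2/\pi}\,N-\sqrt{Nk}\geq0.69N.
\]
The min-max is $\sqrt N$-Lipschitz in $G$, so Gaussian concentration proves the first claim. The second follows because $\|G^Ta\|_1$ is the support function of $G[-1,1]^N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:deep}}

We want a secant of the first layer that is almost orthogonal to the top $k$ singular directions of $J$. Steering controls only the mean of a step, and each step leaves a random error. We cancel that error with a much shorter step that has its own secret, and we repeat. Pinning keeps enough neurons at the kink for the shorter steps to act on.

Take $m$ and $k$ from Lemma \ref{lem:jac}, and set
\[
T=\lceil8K/\epsilon\rceil+1,\qquad\Gamma=n^{\epsilon/8},\qquad d=\lfloor\Gamma^{1/(T+6)}\rfloor,
\]
\[
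\delta_0=1,\qquad\delta_t=n^{-7B}\,\Gamma^{1-t}\quad(1\leq t\leq T),\qquad\beta=\delta_T\leq n^{-7B-K}.
\]
Choose $T+1$ disjoint blocks of $d$ input coordinates, with independent uniform unit secrets $s_0,\dots,s_T$ supported on them. Block $t$ of $A^{(1)}$ is generated at stage $t$ with secret $s_t$, and the remaining columns are Gaussian. Let $\bar z_t\in\mR^m$ be the lattice part of $z_t=A^{(1)}s_t$. Split the $m$ neurons into groups $I_1,\dots,I_T$, each of size at least $\lfloor m/T\rfloor$.

\step{1}{Choosing the base point and the later layers} At stage $0$ all rows use pinning. Put $\bar h=\sigma(\bar z_0)$ and $u=\bar h/\|\bar h\|$. By Lemma \ref{lem:response}, $\|\bar h\|\geq\sqrt m/2$ w.h.p. (If $\bar h=0$, all remaining weights are drawn Gaussian.)

Draw Gaussian layers $\tilde A^{(2)},A^{(3)},\dots,A^{(l)}$, and let $\tilde J$ be the matrix of Lemma \ref{lem:jac} for these layers at $u$. Choose a $(k+1)$-dimensional subspace $\tilde E$ that contains $u$ and $k$ leading right singular vectors of $\tilde J$. Draw a Gaussian $k\times m$ matrix $G_0$. Choose an orthogonal $O_0$ that fixes $u$ and maps the span of $u$ and the rows of $G_0$ onto $\tilde E$. Finally, draw $O$ uniformly among the orthogonal matrices fixing $u$, and set
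\[
A^{(2)}=\tilde A^{(2)}O^T,\qquad J=\tilde JO^T,\qquad G=G_0(OO_0)^T,\qquad P=G(I-uu^T).
\]
Rotation invariance gives two facts. Conditionally on stage $0$, the layers $A^{(2)},\dots,A^{(l)}$ are independent standard Gaussian matrices. Conditionally on stage $0$, the matrix $G$ is also standard Gaussian, although it depends on those layers.

By construction, $u$ and the rows of $P$ span $O\tilde E$. Hence
\begin{equation}
\|Jw\|\leq\sv_k(J)\|w\|\qquad\mbox{whenever } w\perp u\mbox{ and } Pw=0. \label{eq:ker}
\end{equation}

\step{2}{Programming the weights} Let $N_t=\{j:\bar z_{0,j}=\dots=\bar z_{t,j}=0\}$ be the set of neurons still at the kink after stage $t$. At stage $t\geq1$, the rows in $S_t=N_{t-1}\cap I_t$ use steering with parameters $v_t\in[-1,1]^{S_t}$, specified below. All other rows use pinning.

Define $\xi_t\in\mR^m$ by
\[
\xi_{t,j}=\begin{cases}\sigma(\bar z_{t,j}),&j\in N_{t-1},\\ \chi_j\bar z_{t,j},&j\notin N_{t-1},\end{cases}
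\]
where $\chi_j$ is $1$ if the first nonzero term of $\bar z_{0,j},\bar z_{1,j},\dots$ is positive, and $0$ otherwise. Let $\mE_t$ denote expectation given everything drawn before stage $t$. Under this conditioning the entries of $\xi_t$ are independent and have variance at most $2$. By Lemma \ref{lem:response},
\[
\mE_t\xi_t=b_t+\rho v_t,\qquad b_t=\mu_0\1_{N_{t-1}\setminus S_t}+\mu\1_{S_t},
\]
where $\mu_0$ is the value of $\mE\sigma(\bar z)$ under pinning and $v_t$ is extended by zeros. The vector $u$ vanishes on $N_0$, so $P$ and $G$ agree on $b_t$ and $v_t$.

Put $r_0=0$ and $r_t=r_{t-1}+\delta_tP\xi_t$. Let $G_{S_t}$ consist of the columns of $G$ in $S_t$. Using linear programming, we choose $v_t\in[-1,1]^{S_t}$ such that
\begin{equation}
\rho\,G_{S_t}v_t=-r_{t-1}/\delta_t-Gb_t. \label{eq:lp}
\end{equation}
If there is no solution we take $v_t=0$. When there is one,
\begin{equation}
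r_t=\delta_tP(\xi_t-\mE_t\xi_t). \label{eq:res}
\end{equation}

\step{3}{Planting a collision} A steered neuron always leaves the kink. Thus $N_t$ is obtained from $N_{t-1}\setminus I_t$ by keeping each element independently with a fixed probability, which is at least $1/(3d)$. In particular, the sets $S_t$ and the vectors $b_t$ are independent of $G$.

Since $T$ is constant, the following hold w.h.p.\ for all $1\leq t\leq T$:
\begin{itemize}
\item $|S_t|\geq md^{-T-1}\geq100k$, and $G_{S_t}$ satisfies the conclusion of Lemma \ref{lem:zono};
\item $\|Gb_t\|\leq d\sqrt{km}$ and $\|P(\xi_t-\mE_t\xi_t)\|\leq d\sqrt{km}$, because both squared norms have mean at most $2km$.
\end{itemize}
On this event (\ref{eq:lp}) is solvable at every stage. Indeed, suppose it was solvable before stage $t$. By (\ref{eq:res}), or by $r_0=0$, we have $\|r_{t-1}\|/\delta_t\leq\Gamma d\sqrt{km}$. As $\sqrt{km}\leq2m/\Gamma^2$, the right side of (\ref{eq:lp}) has norm at most $4dm/\Gamma\leq4md^{-T-5}$. The left side covers a ball of radius $\rho|S_t|/2=\Omega(md^{-T-3})$. We conclude that
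\begin{equation}
\|r_T\|\leq\delta_Td\sqrt{km}. \label{eq:final}
\end{equation}

W.h.p., $|\bar z_{t,j}|\leq d$ and $|z_{t,j}-\bar z_{t,j}|\leq\beta$ for all $t,j$. We also have $\sum_{q>t}\delta_qd\leq2\delta_td/\Gamma<\delta_t/(5d)$. The first nonzero term therefore decides the sign of each entry of $\sum_t\delta_t\bar z_t$, and so
\[
\Delta\triangleq\sigma\Big(\sum_{t=0}^T\delta_t\bar z_t\Big)-\bar h=\sum_{t=1}^T\delta_t\xi_t,\qquad P\Delta=r_T,\qquad\|\Delta\|\leq2\delta_1d\sqrt m.
\]
The component of $\Delta$ along $u$ is removed by rescaling one input. Set
\[
y=\sum_{t=0}^T\delta_ts_t,\qquad x=c\,s_0,\qquad c=1+\frac{\langle u,\Delta\rangle}{\|\bar h\|}=1+o(1).
\]
The secrets are orthonormal, so $\|x-y\|\geq\delta_1=n^{-7B}$.

After division by $\|\bar h\|$, both $\sigma(A^{(1)}y)$ and $\sigma(A^{(1)}s_0)$ lie within $8\delta_1d\leq n^{-6B}$ of $u$. Lemma \ref{lem:jac} and positive homogeneity give
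\[
f_l(y)-f_l(x)=\sqrt{2/m}\;J\big((I-uu^T)\Delta+e\big),\qquad\|e\|\leq4\beta\sqrt m,
\]
where $e$ accounts for the differences $z_t-\bar z_t$.

For unit $a$ we have $\|P^Ta\|\geq\|G_{S_1}^Ta\|_1/\sqrt{|S_1|}\geq1$. Hence the projection of $(I-uu^T)\Delta$ on the row space of $P$ has norm at most $\|r_T\|$. Its remaining part is covered by (\ref{eq:ker}). Using (\ref{eq:final}) and Lemma \ref{lem:jac}, we obtain for large $n$
\[
\|f_l(y)-f_l(x)\|\leq\sqrt2\,n^B\delta_T\big(d\sqrt k+4\big)+\exp(-n^{\epsilon/3})\leq n^{-K}.
\]

\step{4}{Checking indistinguishability} Let ${\mathcal H}_t$ be the law of the weights when the construction is stopped after stage $t$ and the blocks $t+1,\dots,T$ are filled with fresh Gaussians. Our network has law ${\mathcal H}_T$.

For $t\geq1$, the phases of stage $t$ are efficiently generated from earlier data and do not involve $s_t$. Lemma \ref{lem:prog}, with $Z$ the weights outside block $t$, shows that ${\mathcal H}_t$ and ${\mathcal H}_{t-1}$ are indistinguishable.

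Under ${\mathcal H}_0$, all weights outside block $0$ are iid Gaussians independent of that block, by step 1. One more application of Lemma \ref{lem:prog} replaces block $0$ by Gaussians. The number of replacements is constant, so ${\mathcal H}_T$ is pseudo-Gaussian. \qed

\section{Conclusion}
\label{sec:conc}

We studied whether the injectivity of a deep Gaussian ReLU network can be confirmed from its weights in polynomial time. Under a standard lattice assumption, the answer at fixed depth and large polynomial widths depends only on whether some layer contracts by a polynomial factor. At depth $n^\epsilon$, networks of constant width admit no polynomial stability certificate, although they are stably injective. In both hard cases, no efficient test that Gaussian weights pass can stand in for the knowledge that the weights were honestly drawn.

Several questions remain. Our results concern polynomial widths and do not locate a certification threshold in the proportional regime of \cite{Stojnic2}. At constant width we rule out certificates of stable injectivity, and we do not know whether exact injectivity can be certified there at large depth. Finally, the exponent $a_0(l,R)$ comes from a compactness argument. Determining its growth would describe the transition between bounded depth and depth $n^\epsilon$.

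\end{document}
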